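# Topological Limits on the Speed of Bipartite Consensus in Weakly Connected Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions for bipartite consensus have recently been extended from matrix-weighted networks with a positive-negative spanning tree to weakly connected ones. This paper determines on which topologies they can be relaxed completely without losing a polynomial convergence time, for undirected networks whose weights come from a fixed finite set. Contract the edges required to be definite, and let $\kappa$ be the largest order of a fan minor, or of a string of imbalanced subgraphs, in what remains. If $\kappa$ is bounded, every $N$-agent network that achieves bipartite consensus does so in time $O(N^2)$. Conversely, every topology with $\kappa\ge1$ carries bounded integer weights under which bipartite consensus takes time at least $2^{\kappa-2}$. On any family with unbounded $\kappa$, some finite set of real weights defeats every polynomial bound. For integer weights, the constant in $O(N^2)$ is at most doubly exponential in a polynomial of $\kappa$, and an explicit example shows that doubly exponential growth is unavoidable.

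## I. Introduction

Local interaction rules that produce agreement are a basic tool in multi-agent coordination [1]. When some interactions are antagonistic, the agents may split into two camps with opposite limits, an outcome known as bipartite consensus [2]. For agents with vector states, it is natural to weight each edge by a matrix [3]. In applications such as bearing-based localization, these matrices are singular [4].

Several conditions for bipartite consensus are known in this setting. An algebraic characterization appears in [5], and networks with a positive-negative spanning tree are treated in [6]. A unique nontrivial balancing set is necessary, and it is sufficient when such a tree exists [7]. Wang, Shao, Tan and Li [8] turned to weakly connected networks, which have no such tree. They divide a network into continents joined by semidefinite paths, and impose four conditions on these paths. Later work [9], [10] propagates null-space constraints along paths iteratively.

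These conditions concern the limit of the dynamics. A more permissive condition is useful only if the networks it admits approach that limit in reasonable time. Kyng and Zhang [11] showed that Laplacians with singular $2\times2$ weights can encode general linear systems, so specially built graphs can be expected to behave badly. We know of no earlier result identifying the topologies on which this can happen.

This paper shows that there are exactly two obstructions when the weights come from a finite set. One is a large fan minor. The other is a long string of structurally imbalanced subgraphs, which has no counterpart in unsigned networks. If both are excluded, bipartite consensus by itself implies convergence time $O(N^2)$. Otherwise, some finite set of weights violates every polynomial bound. We also show that the first two conditions of [8] keep the time quadratic whenever bipartite consensus holds. Relaxing the first condition by a single dimension admits networks of degree three and logarithmic diameter that need time at least $2^{N/3-1}$.

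The closest structural work concerns depth parameters. Fans are known obstructions to decompositions of bounded depth [12], [13]. For a class of matroids that includes those of signed graphs, they are the only obstruction to bounded branch-depth [14]. Depth parameters have also been related to the size of integer kernel vectors [15]. Our decomposition follows this line of thought. It is proved directly, because we need particular operations and a polynomial depth bound.

Section II fixes the model, Section III develops the decomposition and states the main theorem, and Section IV gives the extremal example. Section V concludes. The main theorem is proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

Norms and distances are Euclidean, and $\mathbf e_1,\mathbf e_2,\dots$ are the standard basis vectors. For a vertex set $D$, the set of vertices outside $D$ with a neighbor in $D$ is $\partial D$. If $x$ assigns a vector to each vertex, $x_X$ is its restriction to $X$.

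### B. Graph Theory

(**Signed graph**) Each edge $e$ has a sign $s_e=\pm1$. Loops and parallel edges are allowed unless the graph is called simple. A loop is a cycle and contributes two to the degree. The sign of a path or cycle is the product of its edge signs. A graph is *balanced* if it has no negative cycle, and *imbalanced* otherwise.

*Switching* a vertex $a$ reverses the signs of the non-loop edges at $a$. It corresponds to the substitution $x_a\mapsto-x_a$, and it preserves cycle signs and spectra. Any balanced subgraph can be made positive by switching.

(**Laplacian**) A *network* $\mathcal G$ is a connected simple signed graph on $N\ge2$ agents, with nonzero symmetric $d\times d$ weights $A_e$ such that $|A_e|:=s_eA_e\succeq0$. An edge is *definite* if $|A_e|\succ0$, and *semidefinite* otherwise. The Laplacian is the symmetric matrix $L$ with

$$x^TLx=\sum_{e=ab}(x_a-s_ex_b)^T|A_e|(x_a-s_ex_b).\tag{1}$$

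(**Continent. Path. NBS.**) A *continent* is the subgraph induced by a component of the graph of definite edges. For a path $P$, put $\mathbf{null}(P)=\sum_{e\in P}\mathbf{null}(A_e)$. For a bipartition of the agents, consider the negative edges within the parts and the positive edges between them. They form a *nontrivial balancing set* (NBS) if some nonzero vector is annihilated by all their weights.

### C. Problem Statement

The agents follow $\dot x=-Lx$, so $x(t)$ tends to the orthogonal projection $x^*$ of $x(0)$ onto $\mathbf{null}(L)$. We use the null-space formulation of [5].

**Definition 2.1 (Bipartite Consensus).** A network achieves bipartite consensus if, for some signs $\sigma_a$ and some subspace $\Psi\ne\{0\}$,
$$\mathbf{null}(L)=\{(\sigma_1\psi,\dots,\sigma_N\psi):\psi\in\Psi\}.$$

**Definition 2.2 (Convergence Time).** The convergence time $T$ is the reciprocal of the smallest positive eigenvalue of $L$. It is the least number for which $\|x(t)-x^*\|\le e^{-t/T}\|x(0)-x^*\|$ always holds.

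A *library* $\mathcal L$ is a finite set of nonzero positive semidefinite $d\times d$ matrices. A network is *over* $\mathcal L$ if every $|A_e|$ lies in $\mathcal L$. Fixing a library excludes slowness caused by individual weights that degenerate as $N$ grows. We ask which topologies keep $T$ polynomial in $N$ for every library.

### D. Network Properties

Bipartite consensus implies a unique NBS [7, Theorem 2]. Define the *residual* of an edge $e=ab$ by
$$\delta_e(x)=\operatorname{dist}(x_a-s_ex_b,\mathbf{null}(A_e)).$$
Call $x$ an *equilibrium* if all residuals vanish. By (1), the equilibria form $\mathbf{null}(L)$. If $\mu$ is the smallest positive eigenvalue occurring in $\mathcal L$, then

$$\mu\sum_e\delta_e(x)^2\le x^TLx,\qquad T=\max_{x\notin\mathbf{null}(L)}\frac{\operatorname{dist}(x,\mathbf{null}(L))^2}{x^TLx}.\tag{2}$$

The following standard estimate limits how slow an integer network can be.

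**Lemma 2.3.** Over a fixed library of integer matrices, $T\le2^{O(N)}$.

*Proof.* Stack the maps $x\mapsto A_e(x_a-s_ex_b)$, and let $B$ consist of $r\le dN$ rows forming a row basis. Then $\mathbf{null}(B)=\mathbf{null}(L)$. For a constant $c\ge1$ depending on the library, $\|Bx\|^2\le c\,x^TLx$ and $\operatorname{tr}(BB^T)\le cr$. By the AM–GM inequality, the $r-1$ largest eigenvalues of $BB^T$ have product at most $3c^r$. Since $\det(BB^T)\ge1$, (2) gives $T\le3c^{r+1}$. ∎

## III. Main Results

### A. Skeletons, Fans and Strings

A *topology* $\Theta$ is a connected simple signed graph together with a balanced edge set $F$. A network is *on* $\Theta$ if it has this signed graph and the edges of $F$ are definite. The other edges may be of either kind. Balance of $F$ is necessary for bipartite consensus, because a definite negative cycle forces its agents to zero.

**Remark 3.1.** Every topology carries a network with $d=2$ that achieves bipartite consensus. Extend a spanning forest of $F$ to a spanning tree and switch so that this tree, and hence $F$, is positive. Then give positive edges the weight $I_2$ and negative edges the weight $-\mathbf{diag}(1,0)$.

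**Definition 3.2 (Skeleton).** Switch so that $F$ is positive, contract $F$, and delete positive loops. The resulting signed graph, determined up to switching, is the *skeleton* of $\Theta$.

If $F$ is the set of all definite edges of a network, the vertices of the skeleton are its continents, single agents included.

**Definition 3.3 (Fan. String).** A *fan of order $k$* consists of a path, the *rim*, and a disjoint connected vertex set, the *apex*, such that at least $k$ rim vertices have a neighbor in the apex.

A *string of order $k$* consists of disjoint vertex sets $Z_1,\dots,Z_k$, each inducing a connected imbalanced subgraph, with an edge between $Z_i$ and $Z_{i+1}$ for every $i<k$.

We write $\kappa(\Theta)$ for the largest order of a fan or string in the skeleton, or $0$ if there is none.

Having a fan of order $k$ is equivalent to having, as a minor, a $k$-vertex path joined to one further vertex. A network with a positive-negative spanning tree has $\kappa\le1$. Two continents joined by any number of internally disjoint paths have $\kappa\le4$: only two vertices of the skeleton can have three neighbors, and every cycle meets one of them.

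### B. Skeletons without Large Fans or Strings

Let $H$ be a signed graph with weights from $\mathcal L$, and let $X$ be a set of its vertices, called *terminals*. Define the subspace
$$R(H,X)=\{x_X: x\text{ is an equilibrium of }H\},$$
which we call the *relation* of $(H,X)$.

**Definition 3.4 (Piece).** Fix a *width* $t\ge2$. A *piece of height $0$* is a single edge with its ends as terminals, or a balanced graph with one terminal. A piece of height $h$ also counts as having every larger height. Any number of edge-disjoint pieces of height $h$ form a piece of height $h+1$ by either of two operations.

- *Gluing along a set $Y$ with $|Y|\le t$.* All terminals of the constituents lie in $Y$. Every other vertex of a constituent lies neither in $Y$ nor in another constituent. The new terminals are any subset of $Y$.
- *Series composition.* The constituents are connected and balanced, with terminal pairs $\{w_0,w_1\},\dots,\{w_{m-1},w_m\}$. The $w_i$ are distinct, and the constituents are otherwise disjoint. The new terminals are $w_0,w_m$.

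Pieces satisfy an error bound of Hoffman type [16], with a constant independent of their size.

**Lemma 3.5.** Fix $\mathcal L,t$ and $h\ge1$. Up to naming the terminals, pieces of width $t$ and height $h$ have finitely many relations. There is $C\ge1$ such that each such piece has an edge set $E'$ of maximum degree at most $C$ satisfying

$$\operatorname{dist}(x_X,R(H,X))\le C\sum_{e\in E'}\delta_e(x)\quad\text{for all }x.\tag{3}$$

For a fixed integer library, one can take $\log C\le(td)^{O(h)}$.

*Proof.* Induct on the height. A single edge satisfies (3) with constant $1$. A balanced graph with one terminal has relation $\mathbb R^d$, so $E'=\emptyset$ suffices.

For gluing, regard the constituent relations as subspaces $R_i$ of $(\mathbb R^d)^Y$, leaving the other coordinates free. They belong to a finite family, and $R(H,Y)=\bigcap_iR_i$. At most $td$ of them already have this intersection. For these,

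$$\operatorname{dist}\Big(y,\bigcap_iR_i\Big)\le c\sum_i\operatorname{dist}(y,R_i),\tag{4}$$

because both sides are seminorms with the same kernel. Finiteness makes $c$ uniform. Let $E'$ be the union of the edge sets supplied for these constituents. Projecting from $Y$ to $X$ does not increase distances, so (3) follows. The degree bound grows by a factor of at most $td$.

For series composition, switch so that all edges are positive. Constant states are then equilibria, so the $i$th relation is $\{(p,q):p-q\in S_i\}$ for a subspace $S_i$ from a finite family. The distance to this relation is $\operatorname{dist}(p-q,S_i)/\sqrt2$. The composite relation has the same form with $S=\sum_iS_i$, and only finitely many such sums occur. Moreover,
$$\operatorname{dist}(x_{w_0}-x_{w_m},S)\le\sum_i\operatorname{dist}(x_{w_{i-1}}-x_{w_i},S_i).$$
The union of the supplied edge sets therefore satisfies (3), and the degree bound at most doubles.

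For the last assertion, put $n=td$. Call a subspace *$b$-bounded*, where $b\ge1$, if it is the kernel of an integer matrix with entries of magnitude at most $2^b$. Cramer's rule converts defining equations into spanning vectors, and back, multiplying $b$ by $n^{O(1)}$. Hence intersections, sums and coordinate projections of any number of $b$-bounded subspaces are $n^{O(1)}b$-bounded.

In (4), choose the constituents by selecting a row basis $B$ from their stacked equations. Since $\det(BB^T)\ge1$ and $\operatorname{tr}(BB^T)\le n^24^b$, we may take $\log c\le n^{O(1)}b$. Iterating through $h$ levels proves the assertion. ∎

Next consider a path $P$ in a connected graph. Number its vertices consecutively and call them *positions*. A *bridge* of $P$ is either an edge outside $P$ with both ends on $P$, or a component of the graph minus $V(P)$ together with all edges meeting it. Its vertices on $P$ are its *attachments*. Its *span* is the interval from its first attachment to its last. A *nest* is a sequence of spans, each contained in the interior of its predecessor.

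**Lemma 3.6.** Suppose the graph has no fan of order $k\ge2$.

(a) Fewer than $k$ positions to the right of a position $a$ are attachments of bridges that also attach at or before $a$. The mirror statement holds, and every nest has length at most $k$.

(b) Let $q>p+1$, and suppose each position in $(p,q)$ is interior to a span of a given family. Then fewer than $2k$ spans of the family have the same property and cover $[p,q]$.

*Proof.* For (a), use the positions up to $a$ and the interiors of these bridges as an apex, and the rest of $P$ as a rim. A nest of length $k+1$ would contradict this bound at the left end of its $k$th span.

For (b), put $r_0=p+1$. While $r_{i-1}<q$, choose a span $[l_i,r_i]$ with $r_{i-1}$ in its interior and $r_i$ maximal. The chosen spans cover as required. Maximality gives $r_{i-2}\le l_i<r_{i-1}$ for $i\ge2$.

Suppose $2k-1$ spans have been chosen, and let $P_i$ join $l_i$ to $r_i$ through the $i$th bridge. Start a rim at $r_1$, follow $P$ to $l_3$, then $P_3$ to $r_3$, then $P$ to $l_5$, and so on until $r_{2k-1}$. As apex take the positions before $r_1$ and, for each even $i\le2k-2$, the vertices of $P_i$ and the positions $r_i,\dots,r_{i+1}-1$. This set is connected and avoids the rim. It contains the predecessors of $r_1,r_3,\dots,r_{2k-1}$, which gives a fan of order $k$. ∎

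**Lemma 3.7.** There is an absolute constant $c_0$ with the following property. Let $H$ be connected, with no fan or string of order $k\ge2$. Let $P$ be a path and $X\subseteq V(P)$, with $|X|\le k$. Suppose each bridge, with its attachments as terminals, is a piece of width $t\ge c_0k^3$ and height $h$. Then $(H,X)$ is a piece of width $t$ and height $h+3k+4$.

*Proof.* For positions $a<b$, let $H(a,b)$ consist of $P[a,b]$ and the bridges whose spans lie in the open interval $(a,b)$. Let $\nu$ be the greatest length of a nest of these spans. By induction on $\nu$, we build $H(a,b)$ with height $h+3(\nu+1)$ and any prescribed terminal set $X'\subseteq[a,b]$ containing $a,b$. The width is checked at the end.

Call a position in $[a,b]$ a *joint* if it is interior to no span of $H(a,b)$. Consecutive joints $p<q$ delimit a *link*, consisting of $P[p,q]$ and the bridges of $H(a,b)$ with spans in $[p,q]$. A bridge attached only at a joint is assigned to just one link.

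*Building a link.* Mark $p$ and $q$. If $q>p+1$, also mark the ends of the covering spans given by Lemma 3.6(b), applied to the spans of this link. There are at most $4k$ marks. For consecutive marks $a'<b'$, either $H(a',b')$ is a single edge, or $[a',b']$ lies in a covering span. In the latter case its nests have length at most $\nu-1$.

Let $Y$ consist of the marks, the set $X'\cap[p,q]$, and the attachments of those bridges of the link that belong to no $H(a',b')$. By Lemma 3.6(a), each gap $(a',b')$ contains at most $2k-2$ such attachments. Thus $|Y|\le|X'|+8k^2$. Glue these bridges and the pieces $(H(a',b'),Y\cap[a',b'])$ along $Y$. This builds the link, with terminals $\{p,q\}\cup(X'\cap[p,q])$.

*Joining the links.* At most $2k-2$ links are imbalanced. Otherwise, taking every other imbalanced link gives $k$ disjoint ones, and extending each along $P$ to just before the next gives a string.

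Call a link exceptional if it is imbalanced or meets $X'$. Compose each maximal run of the other links in series. Then glue the runs and the exceptional links along their terminals, of which there are at most $5|X'|+4k$. The induction step has used three levels.

Finally, the bridges attached at an end of $P$ have, together with these ends, at most $2k$ attachments. Add them to $X$, build the rest as above, and glue once more. If $P$ is a single vertex, this last gluing suffices. Since $\nu\le k$, the height is as claimed. The prescribed terminal sets start with size at most $3k$ and grow by at most $8k^2$ per induction step, so every gluing set has size $O(k^3)$. ∎

**Lemma 3.8.** Let $H$ be connected, with no fan or string of order $k\ge2$. With any one or two terminals, $H$ is a piece of width and height $O(k^4)$.

*Proof.* *Removing paths.* Let $Q_0$ be a path joining the terminals. In each component $D_1$ of $H-V(Q_0)$ we choose a path $Q_1$, in each component $D_2$ of $D_1-V(Q_1)$ a path $Q_2$, and so on.

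Consider one branch $D_1\supset\dots\supset D_j$. For $i<j$, let $a_i$ be the first vertex of $Q_i$ adjacent to $D_{i+1}$, and let $Q_i^+$ be the part of $Q_i$ after $a_i$. Every vertex of $\partial D_j$ is some $a_i$ or lies in some $Q_i^+$. We assign labels to these vertices. The label of $a_i$ is $i$, and the vertices of $Q_i^+$ have label $\alpha_i$, where $\alpha_0=0$ and the other $\alpha_i\le i$ are defined below.

- Suppose $\partial D_j\ne\{a_{j-1}\}$. Choose $b_j\in\partial D_j\setminus\{a_{j-1}\}$ with least label, and let $\alpha_j$ be that label. Let $Q_j\subseteq D_j$ run from a neighbor of $a_{j-1}$ to a neighbor of $b_j$.
- Suppose $\partial D_j=\{a_{j-1}\}$, in which case we call $j$ *pendant*. If the edges meeting $D_j$ form a balanced graph, the branch stops. Otherwise choose a negative cycle among them. Let $Q_j\subseteq D_j$ start at a neighbor of $a_{j-1}$ and contain all vertices of this cycle other than $a_{j-1}$. Put $\alpha_j=j$.

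*The length of a branch.* Suppose $Q_0,\dots,Q_n$ have been chosen. For pendant $j$, the vertices of $Q_{j-1}\cup Q_j$ induce an imbalanced graph. If there were $2k-1$ pendant indices, we could take every other one and group consecutive paths into a string of order $k$. So there are at most $2k-2$.

If $j$ and $j+1$ are both non-pendant, then $\partial D_{j+1}\setminus\{a_j\}\subseteq\partial D_j\cup Q_j^+$. Hence

$$\alpha_j\le\alpha_{j+1}\le j-1.\tag{5}$$

The vertices with a given label form a connected set. Indeed, a nonempty $Q_j^+$ is adjacent to $b_j$ when $b_j$ is defined, and otherwise shares its label with its neighbor $a_j$. For non-pendant $1\le j<n$, the vertex $a_j$ has a neighbor with label $\alpha_j$. Contract each label class, and shorten each initial segment of a $Q_j$ to an edge. We obtain, as a minor, a path $0,1,\dots,n-1$ with an extra edge between $\alpha_j$ and $j$ for each such $j$. This minor has no fan of order $k$.

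Let $p,\dots,q$ be consecutive non-pendant indices in $[1,n-1]$. For $p+k\le j\le q$ we have $j-\alpha_j<k$. Otherwise, by (5), the $k$ positions $j-k+1,\dots,j$ would all have neighbors in the disjoint segment $[0,\alpha_j]$. Also $\alpha_j\le j-2$. Thus each of the positions $p+k-1,\dots,q-1$ is interior to a span of length less than $k$. By Lemma 3.6(b), there are fewer than $2k^2$ such positions. Every run of non-pendant indices therefore has length $O(k^2)$, and $n=O(k^3)$.

*Assembly.* For $D=D_j$, let $H_D$ consist of the edges meeting $D$, with terminals $\partial D$. The set $D$ has fewer than $k$ neighbors on each earlier path, so $|\partial D|=O(k^4)$. If the branch stops at $D$, then $H_D$ has height $0$.

Otherwise, call a component of $D-V(Q_j)$ *outer* if it has a neighbor in $\partial D$. Let $X$ be the set of vertices of $Q_j$ adjacent to $\partial D$ or to an outer component. The earlier paths and the outer components together form a connected set, so $|X|<k$.

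Apply Lemma 3.7, with terminals $X$, to the graph formed by $Q_j$, the edges with both ends on $Q_j$, and the pieces of the components that are not outer. Glue the result along $X\cup\partial D$ to the pieces of the outer components and the edges from $Q_j$ to $\partial D$. This builds $H_D$, adding $O(k)$ to the height. A last application of Lemma 3.7 to $Q_0$ gives total height $O(k^4)$. ∎

### C. Convergence Time

We can now state the main result. It and the next two statements are proved in the Appendix.

**Theorem 3.9.**

(1) *For every library $\mathcal L$ and $k\ge2$ there is a constant $C(\mathcal L,k)$ with the following property. If a network over $\mathcal L$, on a topology with $\kappa\le k$, achieves bipartite consensus, then*
$$T\le C(\mathcal L,k)\,N^2.$$
*For a fixed integer library, one can take $C(\mathcal L,k)=2^{2^{O(k^4\log k)}}$.*

(2) *Let $\mathcal G$ achieve bipartite consensus on a topology $\Theta$ with $\kappa\ge1$. There are blocks $B_e$, taken from a fixed set of seven integer $2\times2$ matrices, such that the weights $\mathbf{blkdiag}(A_e,s_eB_e)$ define a network on $\Theta$ that achieves bipartite consensus with the same partition and has*
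$$T\ge2^{\kappa-2}.$$

If $F$ consists of all definite edges of $\mathcal G$, the network in (2) has exactly the same continents, semidefinite paths and NBS as $\mathcal G$. By Remark 3.1, the lower bound is available on every topology with $\kappa\ge1$ using one integer library in dimension four.

The exponent in (1) is optimal, since a path with identity weights has $T=\Theta(N^2)$. The following corollary requires no closure property of the family.

**Corollary 3.10.** *For a family of topologies, consider the networks on its members that achieve bipartite consensus. The following are equivalent:*

(a) *$\kappa$ is bounded on the family;*

(b) *over every library, $T=O(N^2)$;*

(c) *over every library, $T$ is bounded by a polynomial in $N$.*

*If (a) fails, then for every positive function $g$ there is a library of real $6\times6$ matrices over which $T>g(N)$ occurs for arbitrarily large $N$.*

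We now relate this to [8]. There, designated continents are joined by semidefinite paths, and Condition (2) asks that the paths be internally disjoint. In the skeleton, let $K_l$ be the common null space of the negative loops at continent $l$, with $K_l=\mathbb R^d$ if there are none. Condition (1) requires in particular that, whenever $l$ and $m$ are joined by paths, some sign $s$ satisfies

$$(K_l+K_m)\cap\bigcap_{P\text{ of sign }s}\mathbf{null}(P)=\{0\},\tag{6}$$

where $P$ ranges over the paths joining them.

**Proposition 3.11.** *Let a network over $\mathcal L$ consist of designated continents and mutually internally disjoint semidefinite paths between distinct ones, with path interiors outside these continents. If (6) holds for every joined pair and the network achieves bipartite consensus, then $T=O(N^2)$. The constant depends only on $\mathcal L$.*

So (6) protects the convergence time even when $\kappa$ is large. By Corollary 3.10, it can be discarded without loss precisely on families with bounded $\kappa$.

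**Remark 3.12.** Proposition 3.11 assumes bipartite consensus because [8, Theorem 3.8], as stated, overlooks a case. Take $d=3$ and two triangular continents with $K_l=K_m=\mathbf{span}(\mathbf e_1+\mathbf e_2,\mathbf e_3)$. Join them by a positive edge with null space $\mathbf{span}(\mathbf e_1)$. Add a path $l,v,m$ whose first edge is negative with null space $\mathbf{span}(\mathbf e_1,\mathbf e_3)$, and whose second is positive with null space $\mathbf{span}(\mathbf e_2)$. The NBS is unique and all four conditions hold. Yet $x_l=x_m=\mathbf e_1+\mathbf e_2$, $x_v=\mathbf e_1-\mathbf e_2$ is an equilibrium.

## IV. Extremal Example

This section shows that (6) cannot be relaxed by one dimension, and that the constant in Theorem 3.9(1) must grow doubly exponentially. As in [11], semidefinite edges encode linear equations. Here the equations perform repeated squaring.

**Example 4.1.** Take $d=4$ and a complete binary tree of height $h\ge1$. Give each node an ordered pair $(p,q)$ of distinct indices from $\{1,2,3\}$, and let $r$ denote its remaining index. The root has pair $(1,2)$. The children of a node with pair $(p,q)$ have pairs $(p,r)$ and $(r,q)$.

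Replace every node by a triangle, and attach its tree edges at different agents. Each triangle has two edges of weight $I_4$. Its third edge has weight

- $-\mathbf e_1\mathbf e_1^T$ at the root;
- $-(\mathbf e_q-2\mathbf e_p)(\mathbf e_q-2\mathbf e_p)^T-\mathbf e_r\mathbf e_r^T$ at a leaf with pair $(p,q)$;
- $I_4$ elsewhere.

The edge from a node with pair $(p,q)$ to its parent has weight $I_4-\mathbf e_r\mathbf e_r^T$. The network has $N=3(2^{h+1}-1)$ agents, maximum degree three and diameter $O(\log N)$. Its weights come from one integer library.

*The network achieves bipartite consensus, and $T\ge2^{N/3-1}$.*

*Proof.* An equilibrium is constant on each triangle, and its fourth coordinate is an arbitrary global constant. Consider the other coordinates, ignoring for now the negative edge at the root. Put $\gamma_j=2^{2^j}$.

Consider a node of height $j$ with pair $(p,q)$ and state $z$. We claim that each value of $z_p$ extends to exactly one equilibrium of its subtree, and that this equilibrium has $z_q=\gamma_jz_p$. At a leaf, the equations are $z_q=2z_p$ and $z_r=0$. An internal node shares coordinates $p,r$ with one child and $r,q$ with the other. By induction, $z_r=\gamma_{j-1}z_p$ and $z_q=\gamma_{j-1}z_r$, and both subtrees are determined. This proves the claim.

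The negative edge at the root forces $z_1=0$ there. Hence the only equilibria are the constant multiples of $\mathbf e_4$. Switching turns this agreement into any desired bipartition.

Now take the state given by the claim with $z_1=1$ at the root and fourth coordinate zero. It is orthogonal to $\mathbf{null}(L)$ and has norm at least $\gamma_h$. Only the negative edge at the root contributes to (1), and it contributes $4$. By (2), $T\ge\gamma_h^2/4=2^{N/3-1}$. ∎

For instance, $93$ agents already give $T>10^9$. By Lemma 2.3, the order $2^{\Theta(N)}$ is the worst possible for an integer library.

**Remark 4.2.** The example has a unique NBS, which lies inside the triangles. Every path between adjacent continents is a single edge outside the NBS. Thus Condition (2) of [8], and its linear independence Conditions (3) and (4), hold trivially. Each such edge has a one-dimensional null space, so the intersection in (6), with $s=+1$, has dimension at most one. Replacing "dimension zero" by "dimension at most one" therefore changes the worst convergence time from quadratic to exponential.

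The skeleton is a tree with loops, so $\kappa\le2h+1$. Consequently $C(\mathcal L,2h+1)\ge2^{N/3-1}/N^2$, and this library requires $C(\mathcal L,k)\ge2^{2^{\Omega(k)}}$.

## V. Concluding Remarks

For weights from finite libraries, fans and strings determine whether bipartite consensus alone guarantees a polynomial convergence time. When both have bounded order, the time is quadratic. Otherwise, a condition that admits every network achieving bipartite consensus also admits impractically slow ones. For integer weights, the optimal top exponent of the worst-case constant lies between $\Omega(k)$ and $O(k^4\log k)$. Its exact order remains open.

## Appendix

**Proof of Theorem 3.9(1).** Switch so that the equilibria are the constant states with value in $\Psi$. The edges of $F$ are then positive, and the equilibria of the skeleton are also the constants in $\Psi$.

Fix $x$ and put $\varepsilon^2=\sum_e\delta_e(x)^2$. For each vertex $u$ of the skeleton, let $\hat x_u$ be the state of one agent contracted to $u$. Let $\rho_u$ be the sum of the residuals over a spanning tree of the corresponding component of $F$. Every agent in that component is within $\rho_u$ of $\hat x_u$, and $\sum_u\rho_u\le\sqrt N\varepsilon$.

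A skeleton edge $e=uv$ satisfies $\delta_e(\hat x)\le\delta_e(x)+\rho_u+\rho_v$. If $E'$ has maximum degree at most $C\ge1$ in the skeleton, then $|E'|\le CN$, and Cauchy–Schwarz gives

$$\sum_{e\in E'}\delta_e(\hat x)\le\sqrt{CN}\,\varepsilon+C\sqrt N\,\varepsilon\le2C\sqrt N\,\varepsilon.\tag{7}$$

The skeleton has no fan or string of order $k+1$. Fix a vertex $u$, and apply Lemmas 3.8 and 3.5 with terminals $\{u\}$, and with terminals $\{u,v\}$ for each $v\ne u$. The relations are $\Psi$ and $\{(\psi,\psi):\psi\in\Psi\}$. By (3) and (7),
$$\operatorname{dist}(\hat x_u,\Psi)\le2C^2\sqrt N\varepsilon,\qquad\|\hat x_v-\hat x_u\|\le2\sqrt2\,C^2\sqrt N\varepsilon.$$
So every agent is within $6C^2\sqrt N\varepsilon$ of the projection of $\hat x_u$ onto $\Psi$. Summing squares and using (2) gives $T\le36C^4N^2/\mu$. The bound for integer libraries follows from Lemma 3.5 with $t,h=O(k^4)$. ∎

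The lower bounds use one construction.

**Claim A.1.** *Let $\mathcal G$ achieve bipartite consensus on $\Theta$, and let $1\le n\le\lceil\kappa(\Theta)/2\rceil$. Let $M$ be an $m\times m$ matrix, and let $U,W$ be row vectors such that $Uy=WM^ny=0$ implies $y=0$. There are $2m\times2m$ blocks $B_e\succeq0$, from a finite set depending only on $M,U,W$, such that $\mathbf{blkdiag}(A_e,s_eB_e)$ defines a network on $\Theta$ achieving bipartite consensus with the same partition. For every $y\ne0$, it satisfies*

$$T\ge\frac{\|M^ny\|^2}{4\big((Uy)^2+(WM^ny)^2\big)}.\tag{8}$$

*Proof.* The skeleton has a string of order $n$ or a fan of order $2n-1$.

*Case 1: a string.* Enlarge its sets $Z_1,\dots,Z_n$, one adjacent vertex at a time, until they partition the skeleton. Choose a spanning tree in each, and an edge $g_i$ between $Z_i$ and $Z_{i+1}$ for $i<n$. Switch so that all these edges are positive. Each $Z_i$ is imbalanced, so it contains a negative edge $f_i$, possibly a loop.

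*Case 2: a fan.* Switch so that the rim and a spanning tree of the apex $Z_0$ are positive. Choose edges to $Z_0$ from $2n-1$ distinct rim vertices. Some $n$ of them have the same sign. After switching all of $Z_0$ if necessary, these edges $f_1,\dots,f_n$ are positive. Cut the rim into consecutive subpaths $Z_1,\dots,Z_n$, with $f_i$ meeting $Z_i$, and let $g_i$ be the rim edge from $Z_i$ to $Z_{i+1}$. Attach each remaining vertex to one of the sets by an edge, switching that vertex to make the edge positive.

In both cases the sets $Z_i$ lift to a partition of the agents. Each part is connected by positive edges, namely those of $F$ and of the chosen trees. Put $B_e=I_{2m}$ on all these edges.

Write $z=(z',z'')\in\mathbb R^m\times\mathbb R^m$. Let $\pi_iz=z'$ for even $i$, and $\pi_iz=z''$ for odd $i$. Give $g_i$ and $f_i$ the blocks with quadratic forms
$$\|\pi_iz\|^2\qquad\text{and}\qquad\|\pi_iz-M\pi_{i-1}z\|^2,$$
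respectively. Add $(U\pi_0z)^2$ to the form on $f_1$, and $(W\pi_nz)^2$ to the form on $f_n$. In Case 2, if a negative edge remains, choose one, $e_*$, and give it the block $I_{2m}$. All other blocks are zero.

Let $L_B$ be the Laplacian of these blocks. Up to reordering coordinates, the new Laplacian is $\mathbf{blkdiag}(L,L_B)$.

A vector in $\mathbf{null}(L_B)$ has a constant value $z_i$ on each $Z_i$. Put $u_i=z_i$ in Case 1 and $u_i=z_i-z_0$ in Case 2. The edges $g_i$ allow us to write $\pi_{i-1}u_i=y_{i-1}$ and $\pi_iu_i=y_i$ consistently. The edges $f_i$ give
$$y_i=My_{i-1},\qquad Uy_0=0,\qquad Wy_n=0.$$
Hence every $u_i$ vanishes. It follows that $\mathbf{null}(L_B)=\{0\}$ in Case 1, and also in Case 2 when $e_*$ exists. Otherwise all edges are positive, and both $\mathbf{null}(L)$ and $\mathbf{null}(L_B)$ consist of the constant states. Bipartite consensus and its partition are preserved in every case.

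For (8), put $y_i=M^iy$ and define $z_i$ by $\pi_{i-1}z_i=y_{i-1}$ and $\pi_iz_i=y_i$. In Case 2 put $z_0=0$. If $e_*$ exists, subtract from all states the average of the states at its ends. Only the two added terms contribute to (1), so
$$z^TL_Bz=c\big((Uy)^2+(WM^ny)^2\big),$$
with $c=4$ in Case 1 and $c=1$ in Case 2. In Case 1, the squared distance from $z$ to $\mathbf{null}(L_B)$ is at least $\|y_n\|^2$. In Case 2 that null space contains only constants, so the squared distance is at least $\|z_n-z_0\|^2/2\ge\|y_n\|^2/2$. Now apply (2). ∎

**Proof of Theorem 3.9(2).** Apply Claim A.1 with $m=1$, $M=2$, $U=1$, $W=0$ and $n=\lceil\kappa/2\rceil$. Then $T\ge4^{n-1}\ge2^{\kappa-2}$. In coordinates $(a,b)$, the forms used are $0$, $a^2$, $b^2$, $a^2+b^2$, $(b-2a)^2$, $(a-2b)^2$ and $a^2+(b-2a)^2$. ∎

**Proof of Corollary 3.10.** Theorem 3.9(1) gives (a)⇒(b), and (b)⇒(c) is immediate. It remains to prove the last assertion, since the choice $g(N)=2^N$ then gives (c)⇒(a).

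Suppose $\kappa$ is unbounded. Let $\Omega_j$ be the set of real $\theta$ for which some topology in the family, with $N\ge j$ agents, and some integer $1\le n\le\kappa/2$ satisfy
$$4g(N)\sin^2(n\theta)<1.$$
Each $\Omega_j$ is open and contains $\pi\mathbb Q$. By Baire's theorem, some $\theta\notin\pi\mathbb Q$ lies in every $\Omega_j$.

Apply Claim A.1 to the networks of Remark 3.1, with $M$ the planar rotation through $\theta$ and $U=W=[\,0\ \ 1\,]$. Its hypothesis holds because $\sin(n\theta)\ne0$. All resulting networks are over one library in dimension six. Taking $y=\mathbf e_1$ in (8) gives $T\ge1/(4\sin^2 n\theta)>g(N)$. ∎

**Proof of Proposition 3.11.** With one designated continent, Theorem 3.9(1) applies. Otherwise, switch and define $\hat x,\varepsilon$ as in its proof. For each joined pair, let $H_{lm}$ be the part of the skeleton consisting of $l,m$, their loops and the paths between them. It has no fan or string of order five, so Lemmas 3.8 and 3.5 apply with uniform constants.

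By (6), every equilibrium of $H_{lm}$ has $x_l=sx_m$. The nonzero constant equilibria force $s=1$. Its relation on $\{l,m\}$ is therefore $\{(p,p):p\in S_{lm}\}$, with $S_{lm}$ in a finite family. Equilibria of these subgraphs with a common value on the designated continents combine into a global equilibrium. Hence $\bigcap S_{lm}=\Psi$.

Sum (3) along a shortest sequence of joined continents. Each vertex lies in at most two of the subgraphs used, so (7) shows that the values of $\hat x$ on any two designated continents differ by $O(\sqrt N\varepsilon)$. Likewise $\operatorname{dist}(\hat x_l,S_{lm})=O(\sqrt N\varepsilon)$. At most $d$ of the spaces $S_{lm}$ already intersect in $\Psi$. By (4), all these values are within $O(\sqrt N\varepsilon)$ of one $\psi\in\Psi$.

Finally, let $v$ be interior to a path of $H_{lm}$. An equilibrium of $H_{lm}$ with $x_l=0$ has $x_m=0$. It extends by zero to a global equilibrium, so it vanishes. The relation on $\{l,v\}$ is thus the graph of a linear map on $S_{lm}$, which belongs to a finite family and fixes $\Psi$ pointwise. By (3) and (7), $\|\hat x_v-\psi\|=O(\sqrt N\varepsilon)$. The same bound follows for every agent, and (2) gives $T=O(N^2)$. ∎
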